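# Low-Rank Approximation from a Black-Box 1-PCA Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank approximation of an unknown covariance matrix that can be accessed only through an oracle returning a direction with a $1-\epsilon$ fraction of the largest variance. Jambulapati et al. (COLT 2024) showed that deflation turns such an oracle into a $k$-PCA algorithm with no loss in captured variance. They asked for similar reductions for the Frobenius, spectral and per-vector guarantees of numerical linear algebra. We determine the oracle accuracy that each of the three requires. To be within $1+\eta$ of the best rank-$k$ error using $k+p$ directions, the threshold is $(\eta+p)/k$ in Frobenius norm and $\eta(p+1)/k$ in spectral norm. Neither depends on the condition number $\kappa$. A constant factor below the threshold, a deterministic reduction succeeds with $O(k\log(k\kappa))$ calls. A large factor $L$ above it, every reduction needs $e^{\Omega(L(p+1))}$ calls. For the per-vector guarantee the threshold is $\eta/(k\kappa)$. As an application, we obtain polynomial-time outlier-robust PCA with relative reconstruction error from a number of samples linear in the dimension.

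## 1 INTRODUCTION

Suppose a laboratory wants to compress high-dimensional measurements to $k$ coordinates, and a small fraction of its records have been tampered with. There are efficient algorithms that find one direction of nearly maximal variance from such data [3, 4]. Their accuracy is limited by the fraction of bad records, and more computation does not improve it. The usual way to obtain $k$ directions is *deflation*: find a direction, project it out, and repeat.

Deflation captures a $1-\epsilon$ fraction of the variance that the best $k$ directions capture [1]. For compression, however, what matters is the variance left behind. If the leading direction carries a million times more variance than the directions to be discarded, missing one percent of it overwhelms the optimal reconstruction error. Numerical linear algebra therefore measures error relative to the optimal residual [5]. Algorithms with such guarantees use matrix–vector products with the true matrix, which the laboratory does not have.

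Jambulapati, Kumar, Li, Pandey, Pensia and Tian [1, Section 1.3] point out this gap. They name the three guarantees of Musco and Musco [5] and raise the question of black-box reductions for them. We answer this question. No efficient reduction is lossless at rank $k$. For the Frobenius and spectral guarantees, the loss can be made independent of the spectrum, and it becomes a constant factor at rank $2k$.

### 1.1 Contributions

Let $k$ be the target rank, $p\le k$ the number of extra directions allowed, $\eta$ the relative error, and $\kappa$ a bound on $\lambda_1/\lambda_{k+1}$. We establish the following thresholds for the oracle accuracy.

| Guarantee | Threshold |
|---|---|
| Frobenius norm | $(\eta+p)/k$ |
| Spectral norm | $\eta(p+1)/k$ |
| Schatten $2q$-norm, $1\le q\le\infty$ | $\big(\eta(p+1)+p/q\big)/k$ |
| Per-vector | $\eta/(k\kappa)$ |

1. **Algorithm and Upper Bounds:** Algorithm 1 attains the first three rows, up to an absolute constant, with $O(k\log(k\kappa))$ calls (Theorem 5.2). The previous analysis of these guarantees [2] needs an accuracy polynomially small in $\kappa$. Ordinary deflation attains the last row.

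2. **Lower Bounds:** If the accuracy exceeds a threshold by a large factor $L$, every randomized reduction needs a number of calls exponential in $L$ (Theorems 6.1 and 6.3). The norm guarantees also require $\Omega(k\log\kappa/\log(1/\epsilon))$ calls for large $\kappa$ (Theorem 6.2).

3. **Robust PCA:** Given $O(d/\alpha^2)$ sub-Gaussian samples, an $\alpha$ fraction of them corrupted, we efficiently find $k+\lceil O(k\alpha\log(1/\alpha))\rceil$ directions whose reconstruction error is no larger than that of the true top $k$ (Theorem 7.1).

**Notation.** We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A\succeq0$, taken to be zero beyond the dimension. The operator norm is $\|A\|$, and $\|A\|_q$ is the $\ell_q$ norm of the singular values. For a subspace $S$, $P_S$ is the orthogonal projection and $A_S$ is $P_SAP_S$ viewed as an operator on $S$. We put $x_+=\max(x,0)$ and $1/\infty=0$. The letters $C$ and $c$ denote positive absolute constants.

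## 2 RELATED WORK

The closest work is [1]. It proves the lossless reduction for captured variance and studies a second metric based on correlation with small eigenspaces. Its variance guarantee bounds the excess reconstruction error by $\epsilon\sum_{i\le k}\lambda_i$, which can be arbitrarily larger than the optimal error. Allen-Zhu and Li [2] prove spectral and Schatten guarantees for deflation. They require each vector to have mass polynomially small in $\kappa$ outside a top eigenspace. This is cheap to arrange with matrix–vector products, but it is unavailable when the accuracy has a floor. Liao et al. [6] analyze inexact Hotelling deflation in terms of eigengaps. The impossibility result in [1] concerns deflation itself, while ours apply to all reductions.

Several of our ingredients have precedents. Shrinking high-variance directions to remove a condition number is the recursive preconditioning of Kamath, Li, Singhal and Ullman [7]. Rank-one rescalings controlled by a volume argument appear in the rescaled perceptron [8]. Oversampling is standard in randomized linear algebra [9]. Our accuracy lower bounds hide a low-variance subspace, as in the statistical query lower bound for robust covariance estimation in [10].

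Robust 1-PCA with nearly linear sample complexity is due to [3, 4], and [1] extends it to captured variance at rank $k$. Relative reconstruction guarantees also follow from robustly estimating the whole covariance in relative spectral norm [11]. For general sub-Gaussian data, the efficient estimators of that kind that we know use at least order $d^2$ samples.

## 3 MODEL

There is an unknown nonzero matrix $M\succeq0$ of size $d\times d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We are given integers $k\ge1$ and $0\le p\le k$ with $k+p<d$.

**Error:** The residual of a subspace $U$ is $R(U)=P_{U^\perp}MP_{U^\perp}$. For $q\in[1,\infty]$, let $\mathrm{OPT}_q$ be the $\ell_q$ norm of $(\lambda_{k+1},\dots,\lambda_d)$. For $\eta\in[0,1]$, we call $U$ an *$(\eta,p,q)$-approximation* if
$$\dim U\le k+p\qquad\text{and}\qquad\|R(U)\|_q\le(1+\eta)\,\mathrm{OPT}_q .$$
If $M=AA^\top$, then $\|R(U)\|_q=\|A-P_UA\|_{2q}^2$. Thus $q=1$ and $q=\infty$ give the Frobenius and spectral guarantees of [5]. The *per-vector guarantee* of [5] asks for orthonormal $u_1,\dots,u_k$ with $|u_i^\top Mu_i-\lambda_i|\le\eta\lambda_{k+1}$ for all $i$.

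**Assumptions:** We make one assumption on access to $M$ and one on its spectrum.

**Assumption 3.1.** *We access $M$ only through an $\epsilon$-oracle $\mathcal O$, with $\epsilon\in(0,1)$ known. Given $B\in\mathbb R^{d\times m}$ with $m\le d$, it returns a unit vector $w\in\mathbb R^m$ satisfying*
$$w^\top B^\top MBw\ge(1-\epsilon)\|B^\top MB\|.$$

In statistical terms, we run a 1-PCA algorithm on the features $B^\top x$. The oracle may choose among valid answers adversarially, and it reports no variances.

**Assumption 3.2.** *We know some $\kappa\ge2$ with $\lambda_1\le\kappa\lambda_{k+1}$.*

For the norm guarantees, $\kappa$ affects only the number of calls, and only logarithmically. Theorem 5.1 does not use this assumption.

### 3.1 Differences from Related Models

**Projection oracles:** The oracle of [1, Definition 3] takes a matrix and an orthogonal projection. Ours is that oracle applied to $M\oplus0$, that is, to data padded with zeros. To see this, scale $B$ so that $\|B\|\le1$, and let $V$ consist of $B$ stacked on $(I-B^\top B)^{1/2}$. Then $V$ has orthonormal columns and $V^\top(M\oplus0)V=B^\top MB$, so it suffices to query the projection $VV^\top$.

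The padding cannot be dropped in general. For $d=2$ the only informative projection is $I$, and its answer locates the top eigenvector only up to an angle of order $\sqrt\epsilon$.

**Matrix–vector products:** With exact products, $d$ queries reveal $M$. An $\epsilon$-oracle can conceal a small eigenvalue for exponentially many queries, as Section 6 shows.

## 4 RESCALED DEFLATION

The algorithm maintains an invertible matrix $B$ with $\|B\|\le1$ and works with $N=B^\top MB$. The known matrix $D=I-B^\top B$ records how much each direction has been shrunk. There are two subroutines.

**Deflation:** DEFLATE$(B,r)$ builds $w_1,\dots,w_r$ in turn. At step $i$ it takes an orthonormal basis $V_i$ of the complement of $w_1,\dots,w_{i-1}$ and sets $w_i=V_i\,\mathcal O(BV_i)$. It returns the span of these vectors.

**Comparison:** COMPARE$(x,y)$ calls the oracle on the two-column matrix $[x\ \,y]$ and receives $(z_1,z_2)$. It returns *high* if $|z_1|\ge|z_2|$, and *low* otherwise. This compares the variances of $x$ and $y$ up to a constant factor.

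> **Algorithm 1: Rescaled Deflation**
>
> **Input:** rank $r<d$, accuracy $\epsilon$, tolerance $\zeta\in(0,1/2]$.
>
> Set $u\leftarrow\mathcal O(I)$, $U\leftarrow$ DEFLATE$(I,r)$, $B\leftarrow I$ and $g\leftarrow1$.
>
> Repeat the following round, with a total budget of $42r\lceil\log_2(1/\zeta)\rceil$ further calls. When a call would exceed the budget, stop and return $U$.
>
> 1. **Shrink.** Let $w\leftarrow\mathcal O(B)$. If COMPARE$(Bw,\sqrt g\,u)$ is *high*, set $B\leftarrow B(I-\frac12ww^\top)$ and repeat this step.
> 2. **Deflate.** Set $W\leftarrow$ DEFLATE$(B,r)$ and $D\leftarrow I-B^\top B$.
> 3. **Accept.** If $\operatorname{Tr}D_{W^\perp}\le10^5\epsilon r$, let $Y\subseteq W^\perp$ be spanned by the eigenvectors of $D_{W^\perp}$ with eigenvalue at most $\frac12$. Set $U\leftarrow(BY)^\perp$ and $g\leftarrow g/2$.
> 4. **Relax.** Otherwise, set $B\leftarrow B(I+D)^{1/2}$.

Relaxing replaces $B^\top B$ by $I-D^2$. Both updates therefore keep $B$ invertible with $\|B\|\le1$.

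## 5 UPPER BOUND

We measure a subspace by how far its residual spectrum lies above the optimal one at rank $r$:
$$X_r(U)=\sum_{j\ge1}\big(\lambda_j(R(U))-\lambda_{r+j}\big)_+ .$$
If $\dim U=r$, interlacing shows that this is the excess reconstruction error $\operatorname{Tr}R(U)-\sum_{j>r}\lambda_j$.

**Theorem 5.1.** *For $\epsilon\le1/40$, Algorithm 1 makes $O(r\log(1/\zeta))$ calls and returns $U$ with*
$$\dim U\le r+\lfloor C\epsilon r\rfloor,\qquad X_r(U)\le C\epsilon r\,(\lambda_{r+1}+\zeta\lambda_1).$$

Deflation gives $X_r(U)\le\epsilon\sum_{i\le r}\lambda_i$. In effect, Theorem 5.1 replaces each of the top eigenvalues by the first discarded one. To state its consequence for relative error, define
$$\epsilon_\star=\frac{\eta(p+1)+p/q}{k}.$$

**Theorem 5.2.** *If $\epsilon\le c\,\epsilon_\star$, a deterministic reduction finds an $(\eta,p,q)$-approximation with $O(k\log(k\kappa))$ calls. The same output works for all pairs $(\eta,q)$ satisfying this condition.*

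*Proof sketch.* We divide the extra directions into three parts. One raises the working rank $r$, one absorbs the term $\lfloor C\epsilon r\rfloor$, and one is spent deflating the residual. The complete proofs of both theorems are in Appendix B. ∎

### 5.1 Key Difficulties

Deflating $N$ incurs an error proportional to $\|N\|$, so we would like to shrink until $\|N\|$ is of order $\lambda_{r+1}$. But the oracle controls which directions are shrunk. It can tilt every answer slightly toward low-variance directions, and these tilts accumulate over $\log\kappa$ scales. A direction shrunk by mistake may look harmless under $N$ and yet have large variance once it is mapped back and normalized.

We cannot expect to find and repair all such directions. Locating a single low-variance direction can take exponentially many calls.

### 5.2 Proof idea

We account for mistaken shrinking by volume. For $\tau>0$, define
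$$\Phi_\tau(A)=\sum_j\log\max\{1,\lambda_j(A)/\tau\},\qquad J_\tau(B)=\Phi_\tau(B^\top MB)-\Phi_\tau(M)-\log\det(B^\top B).$$
The potential $J_\tau$ is the log-volume removed by $B$, minus the part that went into lowering eigenvalues above $\tau$. It is nonnegative, and each shrink increases it by only $O(\epsilon)$.

If the acceptance test passes, $B$ is close to an isometry on most of $W^\perp$, and the guarantee for $N$ transfers to $M$. If the test fails, $D$ has substantial weight on the low eigenspace of $N$. Relaxing then decreases $J_\tau$ by more than two rounds of shrinking can add, without our having to locate that eigenspace. Hence at least half of the rounds accept until the scale reaches $\lambda_{r+1}$.

### 5.3 Remarks

**Remark 5.1 (Oversampling).** For $p=k$, Theorem 5.2 gives spectral error $1+O(\epsilon)$, which is lossless up to a constant. For $q=1$ and $p=\lceil C\epsilon k\rceil\le k$, it allows $\eta=0$.

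**Remark 5.2 (Tightness).** Among reductions making $Q$ calls, Theorem 6.1 shows that the accuracy in Theorem 5.2 is optimal up to a factor $O(1+\frac{\log Q}{p+1})$. For $Q=\mathrm{poly}(k)$ this factor is $O(\log k)$, and it is constant once $p\ge\log k$. For large $\kappa\ge k$, the number of calls is optimal up to a factor $O(\log(1/\epsilon))$. We do not close these logarithmic gaps, and we have not optimized constants.

### 5.4 A Failure of Deflation

**Example 5.1.** Take $k=1$ and $M=vv^\top+\kappa^{-1}(I-vv^\top)$ for a unit vector $v$. On a subspace $S$, let the oracle return
$$\sqrt{1-\epsilon}\,\frac{P_Sv}{\|P_Sv\|}+\sqrt\epsilon\,z,$$
where $z\in S$ is a unit vector orthogonal to $P_Sv$. Each deflation step multiplies $\|P_Sv\|^2$ by $\epsilon$. After $m<d$ steps, the residual therefore has norm at least $\epsilon^m$. To be within a factor two of $\lambda_2$, deflation must output $\log(\kappa/2)/\log(1/\epsilon)$ directions. For a small constant $\epsilon$, Algorithm 1 needs one.

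## 6 LOWER BOUNDS FOR ALL REDUCTIONS

In this section a reduction may be adaptive, randomized and computationally unbounded. It must succeed with probability at least $0.9$ for every matrix satisfying Assumption 3.2 and every $\epsilon$-oracle. Let $Q$ be its worst-case number of calls.

**Theorem 6.1.** *Let $d=k+2p+1$, $\kappa\ge35$, $\epsilon_\star>0$ and $\epsilon=L\epsilon_\star$ with $L\ge136$. Every reduction that finds an $(\eta,p,q)$-approximation has*
$$Q\ge\tfrac1{25}\,e^{L(p+1)/136}.$$

**Theorem 6.2.** *Let $d=4k$. Every reduction that finds an $(\eta,p,q)$-approximation has*
$$Q\ge\frac{k\log(\kappa/700)}{2\log(9/\epsilon)}.$$

**Theorem 6.3.** *Deflation achieves the per-vector guarantee when $\epsilon\le\eta/(k\kappa)$. Conversely, let $k\ge2$, $d=k+1$, $\kappa\ge9$ and $\epsilon=L\eta/(k\kappa)>0$. Every reduction that achieves the per-vector guarantee has $Q\ge\frac1{11}e^{L/32}$.*

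*Proof sketch.* For Theorems 6.1 and 6.3, we lower the variance on a random subspace and let the oracle answer as if we had not. Such an answer is valid unless it happens to correlate with the subspace. For Theorem 6.2, the oracle rounds its answers to a net, so each call reveals $O(k\log(1/\epsilon))$ bits. Locating the top eigenspace takes order $k^2\log\kappa$ bits. See Appendix C. ∎

## 7 APPLICATION TO ROBUST PCA

Let $x_1,\dots,x_n$ be independent copies of a mean-zero vector $x$ with covariance $M$. Assume that $\|\langle v,x\rangle\|_{\psi_2}\le O(1)\sqrt{v^\top Mv}$ for every $v$. An adversary inspects the sample and replaces at most $\alpha n$ points, where $\alpha$ is below a small constant. Put $\beta=C\alpha\log(1/\alpha)$.

**Theorem 7.1.** *Suppose that $n\ge C(d+\log(1/\delta))/\alpha^2$, that Assumption 3.2 holds, and that $\beta\le c\,\epsilon_\star$. An algorithm using $\mathrm{poly}(n,d,\log\kappa)$ arithmetic operations and eigendecompositions returns an $(\eta,p,q)$-approximation with probability at least $1-\delta$.*

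In particular, $k+\lceil O(\beta k)\rceil$ directions give $\mathbb E\|x-P_Ux\|^2\le\sum_{j>k}\lambda_j$, and $2k$ directions give $\|R(U)\|\le(1+O(\beta))\lambda_{k+1}$. The sample size depends on neither $k$ nor $\kappa$. With a comparable sample size, [1, Theorem 3] outputs $k$ directions with additive error $O(\beta)\sum_{i\le k}\lambda_i$. The proof is in Appendix D.

## A Subroutines and the Potential

We use the following standard facts for $A\succeq0$ [12].

- *Interlacing.* If $S$ has codimension $m$, then $\lambda_{j+m}(A)\le\lambda_j(A_S)\le\lambda_j(A)$.
- *Contraction.* If $\|B\|\le1$, then $\lambda_j(B^\top AB)\le\lambda_j(A)$.
- *Ky Fan's inequality.* If $\dim S=m$, then $\operatorname{Tr}A_S\le\sum_{j\le m}\lambda_j(A)$.
- *Horn's inequality.* For square $K$ and every $m$, we have $\prod_{j\le m}\lambda_j(KAK^\top)\le\prod_{j\le m}\lambda_j(A)\lambda_j(K^\top K)$.

The function $\Phi_\tau$ is monotone in the semidefinite order, and $\Phi_\tau(A)=\max_{m\ge0}\log\prod_{j\le m}(\lambda_j(A)/\tau)$. Horn's inequality therefore gives
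$$\Phi_\tau(KAK^\top)\le\Phi_\tau(A)+\Phi_1(K^\top K).\tag{1}$$

Throughout this appendix, $\epsilon\le1/40$, $B$ is invertible with $\|B\|\le1$, $N=B^\top MB$ and $D=I-B^\top B$. We write $\bar N$ for $N$ with every eigenvalue below $\tau$ raised to $\tau$. Then $N\preceq\bar N$ and $\Phi_\tau(N)=\Phi_\tau(\bar N)=\log\det(\bar N/\tau)$.

**Lemma A.1.** *Let $a=x^\top Mx$ and $b=y^\top My$. If COMPARE$(x,y)$ is high, then $a\ge b/16$. If it is low, then $a\le16b$.*

*Proof.* The queried matrix has norm at least $\max(a,b)$. If the answer is high, then $|z_2|\le2^{-1/2}$, so
$$\sqrt{(1-\epsilon)b}\le\|M^{1/2}(z_1x+z_2y)\|\le\sqrt a+\sqrt{b/2}.$$
This gives $\sqrt a\ge\sqrt b/4$. The other case is symmetric. ∎

The next lemma is a consequence of [1, Theorem 1], whose short argument we include.

**Lemma A.2.** *Let $W=$ DEFLATE$(B,r)$ and $\mu=\lambda_{r+1}(N)$. Then*
$$\sum_j\big(\lambda_j(N_{W^\perp})-\lambda_{r+j}(N)\big)\le\epsilon r\|N\|,\qquad\operatorname{Tr}\big[P_{W^\perp}(N-\mu I)_+\big]\le\epsilon r\|N\|.$$
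*Every term of the first sum is nonnegative.*

*Proof.* Step $i$ works in a subspace of codimension $i-1$, so $w_i^\top Nw_i\ge(1-\epsilon)\lambda_i(N)$. Hence
$$\Delta:=\sum_{i\le r}\lambda_i(N)-\operatorname{Tr}N_W\le\epsilon r\|N\|.$$
The first sum equals $\Delta$, and its terms are nonnegative by interlacing. For the second claim, subtract the inequality $\operatorname{Tr}N_W\le r\mu+\operatorname{Tr}[P_W(N-\mu I)_+]$ from the identity $\sum_{i\le r}\lambda_i(N)=r\mu+\operatorname{Tr}(N-\mu I)_+$. ∎

**Lemma A.3.** *$J_\tau(B)$ is nonnegative and nondecreasing in $\tau$.*

*Proof.* Apply (1) to $M=B^{-\top}NB^{-1}$. All singular values of $B^{-1}$ are at least one, so $\Phi_\tau(M)\le\Phi_\tau(N)-\log\det(B^\top B)$. This is nonnegativity. Next,
$$\Phi_\tau(N)-\Phi_\tau(M)=\sum_j\log\frac{\max(\lambda_j(N),\tau)}{\max(\lambda_j,\tau)}.$$
Each term is nondecreasing in $\tau$, because $\lambda_j(N)\le\lambda_j$. ∎

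**Lemma A.4 (Shrinking).** *Suppose $\|N\|\ge14\tau$. Let $w=\mathcal O(B)$ and $T=I-\frac12ww^\top$. Then*
$$\Phi_\tau(TNT)\le\Phi_\tau(N)-\log4+12\epsilon,\qquad J_\tau(BT)\le J_\tau(B)+12\epsilon.$$

*Proof.* Put $\gamma=12\epsilon$. Since $w^\top Nw\ge(1-\epsilon)\|N\|$, the squared mass of $w$ on eigenvalues below $\|N\|/2$ is at most $2\epsilon$. All other eigenvalues are at least $7\tau$. Therefore
$$3\,w^\top\big((1+\gamma)\bar N/\tau-I\big)^{-1}w\le3\Big(\frac{2\epsilon}{\gamma}+\frac16\Big)=1.$$
Equivalently, $I+3ww^\top\preceq(1+\gamma)\bar N/\tau$. The left side is $T^{-2}$, so $T\bar NT\succeq\frac{\tau}{1+\gamma}I$.

On $w^\perp$ the quadratic form of $T\bar NT$ agrees with that of $\bar N$. Thus at most one eigenvalue of $T\bar NT$ is below $\tau$, and
$$\Phi_\tau(TNT)\le\Phi_\tau(T\bar NT)\le\log\det(T\bar NT/\tau)+\log(1+\gamma)\le\Phi_\tau(N)-\log4+\gamma.$$
The second claim follows because $-\log\det(B^\top B)$ increases by exactly $\log4$. ∎

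**Lemma A.5 (Relaxing).** *Let $E$ project onto the eigenvectors of $N$ with eigenvalue at most $\tau/6$. Then*
$$J_\tau\big(B(I+D)^{1/2}\big)\le J_\tau(B)-\tfrac14\operatorname{Tr}(DE).$$

*Proof.* Put $H=I+D$ and $F=I-\frac56E$. Then $N\preceq F^{1/2}\bar NF^{1/2}$, so (1) gives
$$\Phi_\tau(H^{1/2}NH^{1/2})\le\Phi_\tau(N)+\Phi_1(F^{1/2}HF^{1/2}).$$
The update decreases $-\log\det(B^\top B)$ by $\log\det H$. It therefore suffices to prove
$$\Phi_1(F^{1/2}HF^{1/2})\le\log\det H-\tfrac14\operatorname{Tr}(DE).\tag{2}$$

Write $H$ in blocks, with index 1 for the kernel of $E$ and index 2 for its range. We have $H_{22}\preceq2I$ and $2x^\top H_{12}y\le\frac14\|H_{21}x\|^2+4\|y\|^2$. Hence
$$H\preceq\big(H_{11}+\tfrac14H_{12}H_{21}\big)\oplus6I.$$
Conjugating by $F^{1/2}$ turns the second block into $I$. Using $H_{11}\succeq I$ and the concavity of $\log\det$, we obtain
$$\Phi_1(F^{1/2}HF^{1/2})\le\log\det\big(H_{11}+\tfrac14H_{12}H_{21}\big)\le\log\det H_{11}+\tfrac14\|H_{12}\|_F^2.$$

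Since $0\preceq D\preceq I$, we have $\|H_{12}\|_F^2\le\operatorname{Tr}(ED^2E)\le\operatorname{Tr}(DE)$, and also $H^{-1}\preceq I-D/2$. The Schur complement formula then gives
$$\log\det H_{11}-\log\det H=\log\det(H^{-1})_{22}\le\operatorname{Tr}\big[(H^{-1})_{22}-I\big]\le-\tfrac12\operatorname{Tr}(DE).$$
Combining these bounds proves (2). ∎

**Lemma A.6 (Accepting).** *Let $W=$ DEFLATE$(B,r)$ and suppose $\operatorname{Tr}D_{W^\perp}\le b$. Define $Y$ and $U$ as in Step 3. Then*
$$\dim U\le r+\lfloor2b\rfloor,\qquad X_r(U)\le(2b+\epsilon r)\|N\|.$$

*Proof.* At most $\lfloor2b\rfloor$ eigenvalues of $D_{W^\perp}$ exceed $\frac12$. As $B$ is invertible, this gives the dimension bound.

Let $S=BY$ and $Z=(I-D_Y)^{-1/2}$. The map $y\mapsto BZy$ is an isometry from $Y$ onto $S$, so $M_S$ has the same eigenvalues as $ZN_YZ$. Since $D_Y\preceq\frac12I$, we have $I\preceq Z^2\preceq I+2D_Y$. It follows that $\lambda_j(M_S)\ge\lambda_j(N_Y)$ for all $j$, and that
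$$\sum_j\big(\lambda_j(M_S)-\lambda_j(N_Y)\big)=\operatorname{Tr}\big[N_Y(Z^2-I)\big]\le2b\|N\|.$$
Moreover, $\lambda_j(N_Y)\le\lambda_j(N_{W^\perp})$ and $\lambda_{r+j}(N)\le\lambda_{r+j}$. Thus
$$\big(\lambda_j(M_S)-\lambda_{r+j}\big)_+\le\big(\lambda_j(M_S)-\lambda_j(N_Y)\big)+\big(\lambda_j(N_{W^\perp})-\lambda_{r+j}(N)\big).$$
Sum over $j$ and apply Lemma A.2. ∎

## B Proof of the Upper Bounds

### B.1 Proof of Theorem 5.1

Define the current *level* by $\rho=g\,u^\top Mu$, and put $\tau=\rho/224$. Initially $(1-\epsilon)\lambda_1\le\rho\le\lambda_1$, and $\rho$ never increases.

By Lemma A.1, every shrink happens with $\|N\|\ge\rho/16=14\tau$. When Step 1 ends, $\|N\|\le16\rho/(1-\epsilon)\le17\rho$. Accepting halves $\rho$, and relaxing at most doubles $\|N\|$. So every round begins with $\|N\|\le34\rho$.

**The stored subspace.** Let $C_1=34(2\cdot10^5+1)$. At all times,
$$\dim U\le r+\lfloor2\cdot10^5\epsilon r\rfloor,\qquad X_r(U)\le C_1\epsilon r\rho.\tag{3}$$
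This holds initially by Lemma A.2. The quantities $U$ and $\rho$ change only on acceptance, when Lemma A.6 applies with $b=10^5\epsilon r$. It remains to show that $\rho$ becomes small within the budget.

Call a round *early* if it begins with $\lambda_{r+1}\le\tau/12$, that is, with $\rho\ge2688\lambda_{r+1}$.

**An early round is short.** At most $r$ eigenvalues of $N$ exceed $\tau$, so the round begins with $\Phi_\tau(N)\le r\log(34\cdot224)\le9r$. By Lemma A.4, each shrink lowers $\Phi_\tau(N)$ by at least $\log4-12\epsilon\ge1$. There are thus at most $9r$ shrinks. Together they increase $J_\tau(B)$ by at most $108\epsilon r$. The round uses at most $2(9r+1)+r\le21r$ calls.

**An early round that relaxes lowers the potential.** Take $N$ as it is after Step 1, let $E$ be as in Lemma A.5, and write $P=P_{W^\perp}$. Since $\mu=\lambda_{r+1}(N)\le\tau/12$, we have $(N-\mu I)_+\succeq\frac\tau{12}(I-E)$. Lemma A.2 gives
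$$\operatorname{Tr}[P(I-E)]\le12\epsilon r\|N\|/\tau\le45696\,\epsilon r.$$
Because the test failed,
$$10^5\epsilon r<\|D^{1/2}P\|_F^2\le2\|D^{1/2}EP\|_F^2+2\|D^{1/2}(I-E)P\|_F^2\le2\operatorname{Tr}(DE)+2\operatorname{Tr}[P(I-E)].$$
Hence $\operatorname{Tr}(DE)\ge4000\epsilon r$. By Lemma A.5, relaxing decreases $J_\tau(B)$ by at least $1000\epsilon r$.

**Counting rounds.** Let $m=\lceil\log_2(1/\zeta)\rceil$. The budget covers $2m$ early rounds. Suppose the first $2m$ rounds are all early, and $f$ of them relax. The potential starts at zero. By Lemma A.3 it stays nonnegative and does not increase when $\tau$ is halved. Therefore $1000f\le108\cdot2m$, so $f\le m$. At least $m$ rounds accept, and the level falls to at most $\zeta\lambda_1$.

Otherwise, the first round that is not early begins within the budget, and at that point $\rho<2688\lambda_{r+1}$. In both cases the final level is at most $2688\lambda_{r+1}+\zeta\lambda_1$. Substituting this in (3) proves the theorem. ∎

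### B.2 Proof of Theorem 5.2

Let $C$ be the constant of Theorem 5.1, and set
$$h=\lceil p/3\rceil,\qquad s=\lfloor p/3\rfloor,\qquad r=k+h\le2k,\qquad\zeta=\frac1{(k+1)\kappa}.$$
Run Algorithm 1 to obtain $U_0$. Then run $s$ steps of deflation on $M$ inside $U_0^\perp$, and add the resulting vectors to $U_0$ to form $U$. This takes $O(k\log(k\kappa))$ calls and does not depend on $\eta$ or $q$.

**Dimension.** The hypothesis implies $\epsilon k\le2c(p+1)$. For small $c$, this gives $\epsilon\le1/40$ and $\lfloor C\epsilon r\rfloor\le\lfloor(p+1)/6\rfloor\le s$. So $\dim U\le k+h+2s\le k+p$.

**The residual spectrum.** Put $\ell=\max\{\lambda_{r+1},\lambda_{k+1}/(k+1)\}$ and $b_j=\lambda_j(R(U))$. Theorem 5.1 and interlacing give
$$\sum_j(b_j-\lambda_{r+j})_+\le X_r(U_0)\le4C\epsilon k\ell.$$
Each of the $s$ added vectors has variance at least $(1-\epsilon)b_1$, and some unit vector of $U^\perp$ has variance $b_1$. These $s+1$ vectors are orthonormal and lie in $U_0^\perp$. By Ky Fan's inequality,
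$$(s+1)(1-\epsilon)b_1\le(s+1)\ell+4C\epsilon k\ell.$$
Define $t=(24C+4)\epsilon k/(p+1)$. Since $s+1\ge(p+1)/3$ and $p+1\le2k$, the last two displays imply
$$b_1\le(1+t)\ell,\qquad\sum_j(b_j-\lambda_{r+j})_+\le t(p+1)\ell.\tag{4}$$
Choose $c$ small enough that
$$t(p+1)\le\tfrac1{20}\big(\eta(p+1)+p/q\big).\tag{5}$$
If $q=\infty$, then $t\le\eta$ and $\ell\le\lambda_{k+1}$, so (4) finishes the proof.

**Finite $q$.** For either value of $\ell$, we have $\sum_{k<j\le r}\lambda_j^q\ge h\ell^q$ and $\mathrm{OPT}_q^q\ge(h+1)\ell^q$. By (4) and the mean value theorem,
$$\|R(U)\|_q^q\le\mathrm{OPT}_q^q-h\ell^q+q(1+t)^{q-1}t(p+1)\ell^q.\tag{6}$$

Suppose first that $\eta(p+1)\ge p/q$. Then (5) gives $t\le\eta/10$, and so $t(p+1)\le(\eta-t)(h+1)$. By convexity,
$$q(1+t)^{q-1}(\eta-t)\le(1+\eta)^q-1.$$
The last term of (6) is therefore at most $((1+\eta)^q-1)\mathrm{OPT}_q^q$, as required.

Suppose instead that $\eta(p+1)<p/q$. Then (5) gives $t(p+1)\le p/(10q)$, and in particular $(1+t)^{q-1}\le e$. The last term of (6) is at most $(ep/10)\ell^q\le h\ell^q$. Hence $\|R(U)\|_q\le\mathrm{OPT}_q$. ∎

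## C Proof of the Lower Bounds

**Lemma C.1.** *Let $V$ be a uniformly random $n$-dimensional subspace of $\mathbb R^m$, and fix $x$ with $\|x\|\le1$. Then*
$$\Pr(\|P_Vx\|^2\ge t)\le2^{n/2}e^{-tm/4}.$$

*Proof.* We may assume $\|x\|=1$. Let $Z=\|P_Vx\|^2$, and let $G\sim\chi^2_m$ be independent of $Z$. Then $ZG\sim\chi_n^2$. Jensen's inequality gives $\mathbb Ee^{mZ/4}\le\mathbb Ee^{ZG/4}=2^{n/2}$. Apply Markov's inequality. ∎

### C.1 Proof of Theorem 6.1

Let $n=2p+1$, and set
$$\xi=\frac{k\epsilon_\star}{p+1}=\eta+\frac{p}{q(p+1)}\in(0,2],\qquad\theta=\frac{17\xi}{1+17\xi}.$$
Take $M=I-\theta P_V$ for a uniformly random $n$-dimensional subspace $V$ of $\mathbb R^d$. Then $\lambda_1/\lambda_{k+1}=1+17\xi\le35$ and $\mathrm{OPT}_q=n^{1/q}(1-\theta)$.

**The oracle.** For each query $B$, fix a top unit eigenvector $w$ of $B^\top B$ and call it the *default answer*. It is valid when $B=0$. Otherwise put $x=Bw/\|B\|$, a unit vector. We have
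$$w^\top B^\top MBw=\|B\|^2\big(1-\theta\|P_Vx\|^2\big),\qquad\|B^\top MB\|\le\|B\|^2.$$
So the default answer is valid whenever $\|P_Vx\|^2\le\epsilon/\theta$. The oracle gives it in that case, and gives an exact answer otherwise.

Fix the reduction's random seed and consider the run in which every answer is the default. This is a legitimate run on the matrix $I$, and its queries and output do not depend on $V$. We have $\epsilon/\theta\ge L(p+1)/(17k)$ and $d\ge k$. By Lemma C.1, the actual run differs from the default run with probability at most
$$Q\,e^{(p+1)-L(p+1)/68}\le Q\,e^{-L(p+1)/136}.$$

**The default output.** Let $U$ be the output of the default run. We may assume $\dim U\le k+p$, since otherwise it fails. Fix $S\subseteq U^\perp$ of dimension $p+1$. The quantity $\operatorname{Tr}(P_SP_V)/(p+1)$ has mean $n/d\le3/4$, so with probability at least $1/7$ it is at most $7/8$. On that event, interlacing and the power mean inequality give
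$$\frac{\|R(U)\|_q}{\mathrm{OPT}_q}\ge\Big(\frac{p+1}{n}\Big)^{1/q}\,\frac{1-7\theta/8}{1-\theta}=\Big(\frac{p+1}{n}\Big)^{1/q}\Big(1+\frac{17\xi}8\Big).$$
This exceeds $1+\eta$, because
$$(1+\eta)\Big(\frac n{p+1}\Big)^{1/q}\le(1+\eta)\Big(1+\frac p{q(p+1)}\Big)\le1+2\xi.$$

Averaging over the seed, we obtain $0.9\le6/7+Qe^{-L(p+1)/136}$. The claim follows. ∎

### C.2 Proof of Theorem 6.2

Take $M=P_H+\kappa^{-1}P_{H^\perp}$, where $H$ is the column span of a $4k\times k$ standard Gaussian matrix $G$.

**A fixed output rarely succeeds.** Fix $U$ with $\dim U\le2k$, and fix $S\subseteq U^\perp$ of dimension $2k$. If $U$ is an $(\eta,p,q)$-approximation, then
$$\operatorname{Tr}(P_SP_H)\le\operatorname{Tr}M_S\le(2k)^{1-1/q}\cdot\frac{2(3k)^{1/q}}{\kappa}\le\frac{6k}\kappa.$$
By rotation invariance, $H$ is independent of $\|G\|$. Also $\mathbb E\|G\|\le3\sqrt k$ [13, Theorem 7.3.1], so $\|G\|\le6\sqrt k$ with probability at least $\frac12$. Finally, $\|P_SG\|_F^2\le\operatorname{Tr}(P_SP_H)\|G\|^2$, and the left side has law $\chi^2_{2k^2}$. Hence $U$ succeeds with probability at most
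$$2\Pr\big(\chi^2_{2k^2}\le216k^2/\kappa\big)\le\frac{2\,(108k^2/\kappa)^{k^2}}{(k^2)!}\le2\Big(\frac{300}\kappa\Big)^{k^2}.$$

**There are few outputs.** For each $B\ne0$, fix a $\sqrt\epsilon$-net of the unit sphere of its row space, of size at most $(3/\sqrt\epsilon)^{4k}=(9/\epsilon)^{2k}$. The oracle returns a net point within $\sqrt\epsilon$ of a top unit eigenvector of $B^\top MB$. Their squared inner product is at least $1-\epsilon$, so this answer is valid. For $B=0$ it returns a fixed vector.

For each seed, the reduction thus has at most $(9/\epsilon)^{2kQ}$ possible outputs. A union bound gives
$$0.9\le2\,(9/\epsilon)^{2kQ}(300/\kappa)^{k^2}.$$
Taking logarithms proves the theorem. ∎

### C.3 Proof of Theorem 6.3

Let $a_i$ be the variance of the $i$th vector found by deflation. Interlacing gives $a_i\ge(1-\epsilon)\lambda_i$, and Ky Fan's inequality gives $\sum_{i\le k}a_i\le\sum_{i\le k}\lambda_i$. Together these imply $|a_i-\lambda_i|\le\epsilon k\lambda_1\le\epsilon k\kappa\lambda_{k+1}$. This proves the first claim.

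For the converse, put $\theta=8\eta/\kappa$, and let
$$M_0=\operatorname{diag}(1,\dots,1,1/\kappa),\qquad M_v=M_0-\theta vv^\top,$$
where $v$ is a uniform unit vector in the first $k$ coordinates. Since $\kappa\ge9$ and $k\ge2$, both matrices have $\lambda_1=1$ and $\lambda_{k+1}=1/\kappa$. Their $k$th eigenvalues are $1$ and $1-\theta$.

Let the default answer to $B$ be a fixed top unit eigenvector $w$ of $B^\top M_0B$. For $B\ne0$, let $x$ be the unit vector along $M_0^{1/2}Bw$. Since $M_v=M_0^{1/2}(I-\theta vv^\top)M_0^{1/2}$, the default answer is valid for $M_v$ whenever $\langle x,v\rangle^2\le\epsilon/\theta=L/(8k)$. Let the oracle give it whenever it is valid. By Lemma C.1, the runs on $M_0$ and $M_v$ with the same seed differ with probability at most $\sqrt2\,Qe^{-L/32}$.

If one output is correct for both matrices, then its last vector satisfies
$$\theta\big(1-\langle u_k,v\rangle^2\big)\le2\eta/\kappa=\theta/4,$$
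so $\langle u_k,v\rangle^2\ge3/4$. The output on $M_0$ is independent of $v$, so this has probability at most $4/(3k)\le2/3$. Both runs succeed with probability at least $0.8$. Hence $0.8\le2/3+\sqrt2\,Qe^{-L/32}$, which proves the claim. ∎

## D Proof of Theorem 7.1

We show that a single corrupted sample provides a $10\beta$-oracle for all queries at once. The theorem then follows from Theorem 5.2. The construction is a version of the filter of [3]. We give the proof because we need it to hold uniformly over $B$. By rounding $\alpha$ up, we may assume that $\alpha n$ is an integer.

**Stability.** With probability at least $1-\delta$, every $G\subseteq\{1,\dots,n\}$ with $|G|\ge(1-2\alpha)n$ satisfies
$$(1-\beta)M\preceq\frac1n\sum_{i\in G}x_ix_i^\top\preceq(1+\beta)M.\tag{7}$$

To see this, restrict to the range of $M$ and whiten. Consider an $m\times d$ matrix whose rows are independent, mean-zero, isotropic and $O(1)$-sub-Gaussian. By [13, Theorem 4.6.1], its singular values lie within $O(\sqrt d+t)$ of $\sqrt m$ with probability at least $1-2e^{-t^2}$.

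For the whole sample, taking $t^2=\log(4/\delta)$ shows that the empirical second moment is within $O(\alpha)$ of $I$. Next, take $t^2=2\alpha n\log(e/(2\alpha))+\log(4/\delta)$ and apply a union bound over subsets of size $2\alpha n$. Each such subset contributes $O(\alpha\log(1/\alpha))$ to the empirical second moment in operator norm. Subtracting gives (7).

**The filter.** Assume (7), with $\beta\le\frac12$. Let $y_i$ be the observed points. Given $B$, put $N=B^\top MB$ and $z_i=B^\top y_i$. Start with weights $\omega_i=1$ and repeat the following steps.

1. Let $w$ be a top unit eigenvector of $\hat N=\frac1n\sum_i\omega_iz_iz_i^\top$, and put $t_i=\langle w,z_i\rangle^2$.
2. Let $H$ index the $\alpha n$ largest $t_i$, and put $\sigma=\frac1n\sum_{i\notin H}t_i$.
3. If $\frac1n\sum_{i\in H}\omega_it_i\le8\beta\sigma$, return $w$.
4. Otherwise, multiply $\omega_i$ by $1-t_i/t_{\max}$ for each $i\in H$ with $\omega_i>0$, where $t_{\max}$ is the largest such $t_i$.

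Every update sets a weight to zero, so there are at most $n$ updates.

Let $a=w^\top Nw$. The complement of $H$ contains at least $(1-2\alpha)n$ uncorrupted points. It also has the smallest sum of $t_i$ among sets of size $(1-\alpha)n$. So (7) gives $(1-\beta)a\le\sigma\le(1+\beta)a$.

Also by (7), the uncorrupted points of $H$ contribute at most $2\beta a\le4\beta\sigma$ to the sum in Step 3. Each update therefore removes more weight from corrupted points than from uncorrupted ones. Consequently, the uncorrupted points always keep total weight at least $(1-2\alpha)n$. Their weight vector is then a convex combination of indicators of sets covered by (7), so $\hat N\succeq(1-\beta)N$ throughout.

When the filter returns,
$$(1-\beta)\|N\|\le w^\top\hat Nw\le(1+8\beta)\sigma\le(1+8\beta)(1+\beta)\,w^\top Nw.$$
Hence $w^\top Nw\ge(1-10\beta)\|N\|$, as required. ∎
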